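\documentclass[a4paper]{amsart}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\usepackage[colorlinks=true]{hyperref}
\usepackage[nameinlink,noabbrev]{cleveref}
\crefname{equation}{Eq.}{Eqs.}
\crefname{section}{Sec.}{Sections}
\crefname{thm}{Thm.}{Theorems}
\crefname{lem}{Lem.}{Lemmas}
\crefname{prop}{Prop.}{Propositions}
\crefname{defn}{Def.}{Definitions}
\crefname{rem}{Rem.}{Remarks}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}_m}
\newcommand{\msat}{m_{\mathrm{sat}}}
\newcommand{\BC}{\mathrm{BC}}

\title{A Short Proof of the Minimax Separation for Hierarchical Gradings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62C20, 68Q32, 68T07}
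\keywords{graded vector spaces, minimax lower bounds, random-design regression, inductive bias}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Shaska's minimax separation between graded and uniform target classes. The theorem says that, for geometrically stratified profiles and on an explicit window of sample sizes, the ratio of the two minimax risks has the order of the grading gain.

Our lower bound is one application of Bayes' formula, followed by the inequality $\tanh(u+t)\le u+\tanh t$ for $u\ge0$. It needs no packing, no reduction to testing, no information inequality and no case distinction. The clipped optimal grades are obtained from the arithmetic--geometric mean inequality. The theorem is recovered in full, with better constants.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec-1}

A graded language model rescales the coordinates of its representation space by positive multipliers $g_j$, chosen to reflect a hierarchy of features. For a linear read-out, this replaces a ball of candidate targets by an ellipsoid. Shaska \cite{shaska} measures the effect by the gain
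\[
\Lambda(g)=\Bigl(\sum_{j=1}^d\alpha_jg_j^{-2}\Bigr)\Bigl(\sum_{j=1}^d\tau_jg_j^{2}\Bigr),
\]
where $\alpha$ and $\tau$ describe how the target and the data are spread over the coordinates. The main theorem of that paper, \cite[Thm.~4.1]{shaska}, concerns profiles that vary geometrically over $L$ levels. It states that the minimax risks over the ellipsoid and over the ball have ratio $\Theta(\Lambda(g))$ on a window of sample sizes. At the optimal grades this ratio is exponentially small in $L$.

The difficulty lies in the lower bound on the risk. The proof in \cite[Lems.~3 and~4]{shaska} uses sign vectors whose amplitude is set by the noise level, and rounds the number of active coordinates to fit the norm budget. With at least $32$ active coordinates, it extracts a Varshamov--Gilbert code, bounds Kullback--Leibler divergences and applies Fano's inequality. With fewer, it switches to Le Cam's two-point bound. Each case has two subcases. The assertion about clipped grades rests in addition on log-convexity of the gain, the Karush--Kuhn--Tucker conditions and a first-order descent criterion \cite[Props.~8 and~10]{shaska}.

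We let the budget set the amplitude, and put a random sign on every coordinate of the lowest level. Given the sample and the other signs, the conditional mean of one sign is a hyperbolic tangent. Since $\tanh$ is odd and has slope at most $1$, the fraction of the variance of that sign which any estimator can explain is at most the signal-to-noise ratio of its coordinate. On the window this ratio is at most $1/2$, and the lower bound follows (\cref{lem:risk}). For the clipped grades, we observe that a minimiser of the product $\Lambda$ also minimises a weighted sum of its two factors, and that sum splits over the coordinates (\cref{lem:grades}).

The ingredients are classical. Bounding a risk one coordinate at a time on a cube is the idea of Assouad \cite{assouad}, and inscribed hyperrectangles are the method of Donoho, Liu and MacGibbon \cite{dlm}. The hyperbolic tangent is the Bayes rule for a symmetric two-point prior on a normal mean \cite{cs}, and the resulting error formula is familiar from the binary-input Gaussian channel \cite{gsv}. In random-design regression, the closest arguments we know are the cube bounds of Cardot and Johannes \cite[Thm.~2.3]{cj}, which pass through Hellinger affinities and Kullback--Leibler divergences, and of Shamir \cite{shamir}, which pass through testing and Pinsker's inequality. General ellipsoidal constraints are treated in \cite{pwx}. From \cite{shaska} we keep the zero estimator, the use of sign vectors on the lowest level, and the geometric-series estimates. Our contribution is the shorter route, and none of these results is assumed below.

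\Cref{sec-2} sets up the model and \cref{sec-3} contains the whole proof. \Cref{sec-4}, which the theorem does not need, gives a brief derivation of the other principal result of \cite{shaska}, the description of the grades with $\Lambda<1$.

\section{Background: Stratified Profiles and Target Classes}
\label{sec-2}

The setting is that of \cite[Sec.~4.3]{shaska}. The $d=kL$ coordinates are divided into levels $0,\dots,L-1$ of size $k$, and $l(j)$ is the level of coordinate $j$. Fix $0<\mu<\nu<1$, put $r=\sqrt{\mu/\nu}$, and let
\[
a_l=\frac{\nu^{L-1-l}}{Z_a},\qquad s_l=\frac{\mu^l}{Z_s},\qquad
\alpha_j=\frac{a_{l(j)}}{k},\qquad \tau_j=\frac{s_{l(j)}}{k},
\]
where $Z_a=\sum_{l<L}\nu^l$ and $Z_s=\sum_{l<L}\mu^l$. All four are probability vectors. We write $\BC(a,s)=\sum_l\sqrt{a_ls_l}$.

The sample is $(X,y)$ with $y=Xw+\xi\in\R^m$. The rows of $X$ are independent with law $P_x=N(0,\operatorname{diag}\tau)$, and $\xi\sim N(0,\sigma_\xi^2I_m)$ is independent of $X$. For a class $\F$ of targets $f_w=\langle w,\cdot\rangle$, the minimax risk is
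\[
\Risk(\F)=\inf_{\hat f}\ \sup_{f_w\in\F}\ \E\,\|\hat f-f_w\|_{L^2(P_x)}^2 .
\]
The infimum is over all estimators; their values need not be linear functions.

\begin{defn}[Gain and Target Classes]
For $g\in\R_{>0}^d$ put
\[
A(g)=\sum_j\alpha_jg_j^{-2},\qquad T(g)=\sum_j\tau_jg_j^2,\qquad \Lambda(g)=A(g)\,T(g).
\]
The \emph{graded class} is $\F_g=\{f_w:\sum_jw_j^2g_j^{-2}\le A(g)\}$. The \emph{uniform class} is $\F_{\mathbf 1}=\{f_w:\|w\|_2\le1\}$.
\end{defn}

These are the classes $\F^{\mathrm{gr}}$ and $\F^{\mathrm{unif}}$ of \cite{shaska}: each has the smallest budget that admits the reference target $w^*$, for which $(w_j^*)^2=\alpha_j$.

\begin{defn}[Grade Condition and Window]
A vector $g\in\R^d_{>0}$ satisfies the \emph{grade condition} if it takes a single value $g_{(l)}$ on each level $l$, and
\[
1\le g_{(l+1)}/g_{(l)}\le(\mu\nu)^{-1/4}\qquad(0\le l\le L-2).
\]
The \emph{window} is $W=\{m\in\mathbb N:4\le m\le\msat/2\}$, where $\msat=k^2\sigma_\xi^2/s_0$.
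\end{defn}

The further normalisation $g_{(0)}\ge1$ in \cite{shaska} is immaterial, because rescaling $g$ changes neither $\F_g$ nor $\Lambda(g)$. Since $\mu(\mu\nu)^{-1/2}=r$, the grade condition implies
\begin{equation}
\label{eq:decay}
g_{(l)}\ge g_{(0)}\qquad\text{and}\qquad s_l\,g_{(l)}^2\le r^l\,s_0\,g_{(0)}^2 .
\end{equation}

\section{The Minimax Separation}
\label{sec-3}

\subsection{The Risk of a Graded Class}

\begin{lem}
\label{lem:risk}
Let $g$ satisfy the grade condition, and put $\kappa=g_{(0)}^2A(g)$. For every $m\ge1$,
\[
\frac{s_0\kappa}{k}\Bigl(1-\frac{\kappa m}{\msat}\Bigr)\ \le\ \Risk(\F_g)\ \le\ \frac{s_0\kappa}{k}.
\]
\end{lem}

\begin{proof}
On $\F_g$ the estimator $\hat f=0$ has risk $\sum_j\tau_jw_j^2\le A(g)\max_j\tau_jg_j^2$, and the right side equals $s_0\kappa/k$ by \cref{eq:decay}.

For the lower bound put $\delta=\sqrt{\kappa/k}$. Draw $w$ independently of $(X,\xi)$, with independent uniform entries $\pm\delta$ on level $0$ and zeros elsewhere. Then $\sum_jw_j^2g_j^{-2}=A(g)$, so $f_w\in\F_g$. It therefore suffices to bound the risk of an arbitrary estimator $\hat f$ averaged over $w$. The functions $x_j/\sqrt{\tau_j}$ are orthonormal in $L^2(P_x)$. With $\hat w_j=\tau_j^{-1}\int\hat f(x)\,x_j\,dP_x$, Bessel's inequality gives
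\begin{equation}
\label{eq:bessel}
\E\,\|\hat f-f_w\|_{L^2(P_x)}^2\ \ge\ \frac{s_0}{k}\sum_{l(j)=0}\E(\hat w_j-w_j)^2 .
\end{equation}

Fix $j$ of level $0$, and let $X_j$ be the $j$-th column of $X$. Let $\bar w_j$ be the conditional mean of $w_j$ given the sample and the other entries of $w$. Once $X$ and those entries are known, observing $y$ amounts to observing $z=w_jX_j+\xi$. By Bayes' formula, the conditional probabilities of $w_j=\pm\delta$ are proportional to $\exp(-\|z\mp\delta X_j\|_2^2/2\sigma_\xi^2)$, hence to $\exp(\pm\delta\langle X_j,z\rangle/\sigma_\xi^2)$. Thus $\bar w_j=\delta\tanh(\delta\langle X_j,z\rangle/\sigma_\xi^2)$. As $\tanh$ is odd,
\[
w_j\bar w_j=\delta^2\tanh(U+N),\qquad
U=\frac{\delta^2\|X_j\|_2^2}{\sigma_\xi^2},\qquad
N=\frac{w_j\langle X_j,\xi\rangle}{\sigma_\xi^2}.
\]
We have $\tanh(U+N)\le U+\tanh N$ because $U\ge0$, and $\E\tanh N=0$ by the symmetry $\xi\mapsto-\xi$. Since a conditional mean is an orthogonal projection,
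\[
\E(\hat w_j-w_j)^2\ \ge\ \E(\bar w_j-w_j)^2\ =\ \delta^2-\E[w_j\bar w_j]\ \ge\ \delta^2(1-\E U).
\]
Finally $\E U=\delta^2ms_0/(k\sigma_\xi^2)=\kappa m/\msat$. Summing the $k$ terms of \cref{eq:bessel} proves the claim.
\end{proof}

\subsection{The Optimal Grades}

\begin{lem}
\label{lem:grades}
Put $g_j^\star=(\alpha_j/\tau_j)^{1/4}$. For $C\ge1$, let $\Lambda_C^\star$ be the minimum of $\Lambda$ on the compact box $[1,C]^d$.
\begin{enumerate}
\item[(i)] The minimisers of $\Lambda$ on $\R_{>0}^d$ are the positive multiples of $g^\star$. They satisfy the grade condition, and $\Lambda(g^\star)=\BC(a,s)^2=\Theta_{\mu,\nu}(\nu^L)$.
\item[(ii)] Every minimiser $g_C^\star$ of $\Lambda$ on $[1,C]^d$ satisfies the grade condition. If $C>1$ and $a\ne s$, then $\Lambda_C^\star<1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By Cauchy--Schwarz, $\Lambda(g)\ge(\sum_j\sqrt{\alpha_j\tau_j})^2=\BC(a,s)^2$, with equality exactly when $g$ is proportional to $g^\star$. The vector $g^\star$ is constant on levels, with consecutive ratios $(\mu\nu)^{-1/4}$. Moreover
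\[
\BC(a,s)^2=\nu^{L-1}\,\frac{(\sum_{l<L}r^l)^2}{Z_aZ_s},
\]
and each of the three geometric sums lies between $1$ and a constant depending only on $(\mu,\nu)$.

(ii) Write $g=g_C^\star$. For $h\in[1,C]^d$, the arithmetic--geometric mean inequality gives
\[
T(g)A(h)+A(g)T(h)\ \ge\ 2\sqrt{\Lambda(g)\Lambda(h)}\ \ge\ 2\Lambda(g),
\]
with equality at $h=g$. The left side is a sum over coordinates, so $g_j$ minimises $T(g)\alpha_jt^{-2}+A(g)\tau_jt^2$ over $t\in[1,C]$. On $(0,\infty)$ this function decreases strictly up to $t=cg_j^\star$, where $c=(T(g)/A(g))^{1/4}$, and then increases strictly. Hence
\begin{equation}
\label{eq:clip}
g_j=\min\bigl\{C,\max\{1,c\,g_j^\star\}\bigr\}.
\end{equation}
Clipping two positive numbers to $[1,C]$ preserves their weak order and can only move their ratio towards $1$. So $g$ inherits the grade condition from $g^\star$.

Suppose $C>1$ and $\Lambda_C^\star\ge1=\Lambda(\mathbf 1)$. Then $\mathbf 1$ is a minimiser, and for it $c=1$. By \cref{eq:clip}, $\alpha_j\le\tau_j$ for all $j$. Both vectors sum to $1$, so $a=s$.
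\end{proof}

\subsection{The Ratio of Risks}

\begin{thm}[{cf.\ \cite[Thm.~4.1]{shaska}}]
\label{thm:main}
The window $W$ is nonempty if $d\ge3L/\sigma_\xi$. For every $g$ satisfying the grade condition and every $1\le m\le\msat/2$, in particular for every $m\in W$,
\[
\frac{1-\sqrt{\mu/\nu}}{2}\;\Lambda(g)\ \le\ \frac{\Risk(\F_g)}{\Risk(\F_{\mathbf 1})}\ \le\ 2\,\Lambda(g).
\]
Moreover, uniformly in $L$, $d$ and such $m$:
\begin{enumerate}
\item[(i)] for $g=g^\star$ the ratio is $\Theta_{\mu,\nu}(\BC(a,s)^2)=\Theta_{\mu,\nu}(\nu^L)$;
\item[(ii)] for $g=g_C^\star$ it is $\Theta_{\mu,\nu}(\Lambda_C^\star)$, and $\Lambda_C^\star<1$ if $C>1$ and $a\ne s$.
\end{enumerate}
\end{thm}

\begin{proof}
If $d\ge3L/\sigma_\xi$, then $\msat\ge9$ and $4\in W$. By \cref{eq:decay} we have $\kappa=\sum_la_l(g_{(0)}/g_{(l)})^2\le1$, while the corresponding quantity for $\mathbf 1$ equals $1$. Applying \cref{lem:risk} to $g$ and to $\mathbf 1$ places the ratio of risks in $[\kappa/2,\,2\kappa]$. By \cref{eq:decay} again,
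\[
1\ \le\ \frac{\Lambda(g)}{\kappa}=\sum_l s_l\,\frac{g_{(l)}^2}{g_{(0)}^2}\ \le\ \frac1{1-r}.
\]
This proves the two-sided bound. Parts (i) and (ii) then follow from \cref{lem:grades}.
\end{proof}

\begin{rem}
The hypothesis $C>1$ in (ii) is implicit in \cite{shaska} and is necessary, since for $C=1$ the box is the single point $\mathbf 1$. The constants obtained in \cite{shaska} are $c_4(1-r)$ and $1/(c_4(1-\mu))$, with $c_4\le(\log2)/512$. Here they are $(1-r)/2$ and $2$.
\end{rem}

\begin{rem}
The proof uses the law of the covariates only through $\E[xx^\top]=\operatorname{diag}\tau$. So \cref{thm:main} holds for every design with these second moments, provided the noise is Gaussian. We make no claim about \cite[Conj.~2]{shaska}, which concerns general profiles and Lipschitz losses.
\end{rem}

\section{The Admissible Grades}
\label{sec-4}

In this section $\alpha$ and $\tau$ are arbitrary strictly positive probability vectors. Fix $\lambda>1$, write $\Lambda(q)$ for the gain at $g_j=\lambda^{q_j}$, and let $\mathcal Q_+=\{q\in\R^d:\Lambda(q)<1\}$. The following statement is proved in \cite{shaska} from the gradient and Hessian of $\log\Lambda$. It can also be read off by viewing $\Lambda$ as a moment generating function.

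\begin{prop}[{\cite[Prop.~8]{shaska}}]
For $v\in\R^d$ put $D=\langle v,\alpha-\tau\rangle$ and $S=\mathrm{Var}_\alpha(v)+\mathrm{Var}_\tau(v)$.
\begin{enumerate}
\item[(i)] The function $\log\Lambda$ is convex and invariant under translation along $\mathbf 1$. The set $\mathcal Q_+$ is open and convex, and it meets $\mathbb Q_{\ge0}^d$ unless it is empty.
\item[(ii)] We have $\log\Lambda(\varepsilon v)=-2(\log\lambda)D\varepsilon+2(\log\lambda)^2S\varepsilon^2+O(\varepsilon^3)$. If $D>0$, then $S>0$, and the quadratic has minimum $-D^2/(2S)$ at $\varepsilon=D/(2S\log\lambda)$.
\item[(iii)] The ray $\{\varepsilon v:\varepsilon>0\}$ meets $\mathcal Q_+$ exactly when $D>0$, and then in an initial open segment. Hence $\mathcal Q_+\ne\emptyset$ exactly when $\alpha\ne\tau$, and then $\mathbf 0\in\partial\mathcal Q_+$.
\item[(iv)] The minimum of $\Lambda$ is $\BC(\alpha,\tau)^2$, attained exactly when $\lambda^{q_j}\propto(\alpha_j/\tau_j)^{1/4}$.
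\end{enumerate}
\end{prop}

\begin{proof}
For independent random indices $I\sim\alpha$ and $J\sim\tau$,
\[
\Lambda(q)=\E\,\lambda^{2(q_J-q_I)}.
\]
This is continuous, invariant along $\mathbf 1$, and log-convex by H\"older's inequality. Translating into the positive orthant and taking a nearby rational point completes (i). The variable $v_J-v_I$ has mean $-D$ and variance $S$, so (ii) is its cumulant expansion; if $S=0$, then $v$ is constant and $D=0$. If $D\le0$, Jensen's inequality gives $\Lambda(\varepsilon v)\ge\lambda^{-2\varepsilon D}\ge1$ for all $\varepsilon>0$. If $D>0$, then (ii) and convexity give the initial segment. Taking $v=\alpha-\tau$ and noting $\Lambda(\mathbf 0)=1$ completes (iii). Part (iv) is the Cauchy--Schwarz step of \cref{lem:grades}(i), which holds for any positive profiles.
\end{proof}

\end{document}
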